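\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}

\title{Global Asymptotic Controllability Implies Dynamic Input to State Stabilization under Matched Observation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider globally asymptotically controllable (GAC) control affine systems with locally Lipschitz drift and $C^1$ input fields. We show that every such system has a controller with memory that makes it input to state stable (ISS) with respect to actuator errors and matched observation errors, both of arbitrary and unknown size. An observation error is matched if the reported state can be reached from the true state, with locally uniform bounds, along the input fields or along other fields whose flows the input can imitate in arbitrarily short time. Small unmatched errors are tolerated as well. Examples show that neither the matching condition nor the memory can be dropped. For fully nonlinear GAC systems, the method gives ISS with respect to actuator errors that have a prescribed modulus of continuity.
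\end{abstract}

\section{Introduction}\label{intro}

Input to state stability (ISS), introduced in \cite{S89}, expresses that bounded errors in a feedback loop have a bounded effect, and small errors a small one. This paper studies ISS for the systems
\begin{equation}\label{dyn}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ is locally Lipschitz, $f(0)=0$, and $G$ is $C^1$. A controller $\cC$ acts through an imperfect actuator and sees the state through an imperfect sensor, so the closed loop is
\begin{equation}\label{loop}
\dot x=f(x)+G(x)(u+d),\qquad u=\cC[y],\qquad y=x+e .
\end{equation}

Malisoff, Rifford and Sontag \cite{MRS}, building on \cite{CLSS,S89}, proved that if (\ref{dyn}) is globally asymptotically controllable (GAC), then a discontinuous feedback makes (\ref{loop}) ISS with respect to $d$. Their two errors play very different roles. The actuator error may have any size, whereas $e$ must be small compared with the shortest sampling interval. Hybrid controllers remove the link with the sampling rate \cite{GT,LS,PGT}, but they too require $e$ to be small.

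ISS with respect to large observation errors is a standard hypothesis in control with limited information \cite{L}, and it is hard to obtain. Freeman \cite{F95} gave a stabilizable planar system for which no continuous time invariant feedback achieves it. The positive results that we know of concern special classes. These include strict feedback systems \cite{FK}, scalar systems under time varying feedback \cite{Fah,F97}, and, for practical ISS under hybrid feedback, a class containing Freeman's example \cite{ST}.

Actuator errors can always be handled because they enter along the input directions. We show that observation errors obey the same principle. The simplest case is
\[
\dot w=f_1(w,z),\qquad \dot z=f_2(w,z)+u+d ,
\]
where a \emph{matched} observation error is an error in $z$. Our result says that GAC alone then suffices for ISS with respect to this error and $d$. No observability, growth, or minimum phase condition is imposed, and the controller is given no bound on the errors. In general, $e$ is matched if $x+e$ can be reached from $x$ along the input fields, or along other fields that the input can imitate quickly. Its size is measured by a \emph{matched gauge} $\rho(x,x+e)$, which is simply $|e|$ in the case above (see \S\ref{defs} for the definitions). Our main result is the following.

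\begin{theorem}\label{thm1}
Let $f$ be locally Lipschitz with $f(0)=0$, let $G$ be $C^1$, and assume that {\rm(\ref{dyn})} is GAC. For every matched gauge $\rho$, there is a well posed controller with memory for which {\rm(\ref{loop})} is ISS for $\rho$.
\end{theorem}

The notion of ISS in the theorem also allows small unmatched errors. For driftless systems that satisfy the Lie rank condition, every observation error is matched. The same is true of GAC systems obtained from these by adding integrators. Our second result shows that the matching condition and the memory are both needed.

\begin{theorem}\label{thm2}
{\rm(a)} Let $B\neq0$ be a constant matrix, and let $\cE\subseteq\R^n$ be a subspace that strictly contains $\im B$. There is a smooth $f$ such that $\dot x=f(x)+Bu$ is GAC, but no controller makes it ISS with respect to observation errors with values in $\cE$.

{\rm(b)} There is a smooth driftless GAC system on $\R^2$, with bounded $G$, for which every observation error is matched, but which no memoryless feedback $u=K(t,y)$ makes ISS with respect to observation errors, uniformly in the initial time.
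\end{theorem}

Part (b) shows that the theorem of \cite{Fah} on periodic feedback does not extend to the plane, even for systems that a controller with memory makes ISS.

The controller of Theorem~\ref{thm1} does not try to locate the state. It follows a nominal trajectory modulo the input directions, by trying a finite list of guesses. A motion along the input fields can be undone, but the drift that acts while a wrong guess is tested cannot. We therefore test the guesses for geometrically increasing times, so that the first success outweighs all the earlier failures.

Several ingredients are classical. Searching a list until the data stop refuting a candidate comes from adaptive control \cite{FB,M}. Following an internal model is the control with a guide of \cite{KS}; see also \cite{LS}. Our fast fields are a variant of the saturation technique of \cite{JK}.

The definitions and lemmas are collected in \S\ref{defs}, and the two theorems are proved in \S\ref{proofs}. In \S\ref{appl} we apply Theorem~\ref{thm1} to nonholonomic systems and integrator chains. In \S\ref{full} we turn to fully nonlinear GAC systems. There we replace the weak ISS of \cite{MRS} by ISS with respect to actuator errors that have a prescribed modulus of continuity.

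\section{Definitions and Main Lemmas}\label{defs}

We use the comparison classes $\cK_\infty$ and $\cKL$ as in \cite{MRS}. The closed unit ball is $\cB$, the essential supremum is $|\cdot|_\infty$, and $e^{\tau X}$ is the flow of a vector field $X$. Actuator errors are bounded and measurable. Observation errors are arbitrary bounded functions.

\begin{definition}\label{gac}
A system $\dot x=h(x,u)$ is \emph{GAC} if there are $\beta_o\in\cKL$ and a nondecreasing function $\sigma$ with the following property. From each $x_o\in\R^n$ there is a trajectory $\xi$, with a measurable control $\bar u$, such that $|\xi(t)|\le\beta_o(|x_o|,t)$ for all $t\ge0$ and $|\bar u|_\infty\le\sigma(|x_o|)$.
\end{definition}

A \emph{controller} is a map $\cC$ that sends each locally bounded $y:[0,\infty)\to\R^n$ to a locally bounded measurable control, and that is causal: if $y=y'$ on $[0,t)$, then $\cC[y]=\cC[y']$ a.e.\ on $[0,t)$. Thus $\cC$ also acts on signals defined on $[0,t)$. Solutions of (\ref{loop}) are taken in the sense of Carath\'eodory. We call $\cC$ \emph{well posed} if (\ref{loop}) has exactly one maximal solution for each $x(0)$, $d$, and $e$.

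\begin{definition}\label{fast}
A $C^1$ vector field $X$ is \emph{fast} if, for all $c\in\R$ and $r,\theta>0$, there are $R>0$ and a bounded control $u$ on an interval of length at most $\theta$ with the following property. Whenever $|d|_\infty\le r$ and $e^{\tau cX}(x_o)\in r\cB$ for all $\tau\in[0,1]$, the solution of $\dot x=f(x)+G(x)(u+d)$ from $x_o$ stays in $R\cB$ and ends within $\theta$ of $e^{cX}(x_o)$.
\end{definition}

The control in this definition is open loop: it does not depend on $x_o$ or $d$.

\begin{lemma}\label{sat}
The fast fields form a vector space that contains the columns of $G$. Suppose that a constant field $b$ is fast, and that
\[
G(x+\lambda b)=G(x),\qquad f(x+\lambda b)=f(x)+\lambda X(x)\qquad(x\in\R^n,\ \lambda\in\R)
\]
with $X$ of class $C^1$. Then $X$ is fast.
\end{lemma}

\begin{proof}
For the $i$th column of $G$, apply the value $c/t_*$ in the $i$th input for a time $t_*$. In the time variable $t/t_*$, the terms $f$ and $Gd$ are multiplied by $t_*$. Gronwall's inequality gives the claim when $t_*$ is small.

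Multiples of fast fields are fast by definition. If $X$ and $Y$ are fast, then $(e^{cX/P}\circ e^{cY/P})^P\to e^{c(X+Y)}$ as $P\to\infty$, uniformly over the initial states in question, and the intermediate curves stay in $(r+1)\cB$ for large $P$. Fix such a $P$, and then realize each of the $2P$ factors with a small enough tolerance.

For the last claim, translate the state by $c\lambda b$, apply $u=0$ for a time $1/\lambda$, and translate back. During the pause, $z=x-c\lambda b$ satisfies $\dot z=c\lambda X(z)+f(z)+G(z)d$. With exact translations, the net effect therefore tends to $e^{cX}$ as $\lambda\to\infty$. Fix a large $\lambda$, and then realize the two translations accurately enough.
\end{proof}

A \emph{frame} is a matrix function $H$ whose columns are fast fields, the first $m$ of them being the columns of $G$. For instance, $G$ is a frame. Given a frame and $L>0$, we write $x\sim_Lx'$ if some solution of
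\[
\frac{dz}{d\tau}=H(z)v(\tau),\qquad 0\le\tau\le1,\quad |v|_\infty\le L,
\]
goes from $x$ to $x'$ and stays in $L\cB$. This relation is symmetric. Concatenating paths and rescaling time shows that $x\sim_Lx'\sim_{L'}x''$ implies $x\sim_{L+L'}x''$.

\begin{definition}\label{gauge}
A \emph{gauge} is a function $\rho:\R^n\times\R^n\to[0,\infty]$ with $\rho(x,x)=0$ and $\rho(x,x')\ge|x-x'|$. It is \emph{matched} if there is a frame with the following property: for each $r>0$ there is $L$ such that
\[
|x|\le r\ \text{ and }\ \rho(x,x')\le r\quad\Longrightarrow\quad x\sim_Lx' .
\]
We say that \emph{every observation error is matched} if $|x-x'|$ is a matched gauge.
\end{definition}

Every system has a natural matched gauge: the infimum of $|v|_\infty+\max_\tau|z(\tau)-x|$ over the solutions of $dz/d\tau=G(z)v$ that go from $x$ to $x'$ in unit time. If $\im G(x)$ is a fixed subspace $\cE$, then another matched gauge equals $|x-x'|$ when $x'-x\in\cE$, and $\infty$ otherwise.

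We call $y$ an \emph{$(N,\kappa)$-observation} of $x$ if there is a point $x'$ with $\rho(x,x')\le N$ and $|y-x'|\le\kappa$. Thus $N$ bounds the matched part of the error and $\kappa$ bounds the rest. In particular, $|y-x|\le N+\kappa$.

\begin{definition}\label{iss}
The loop (\ref{loop}) is \emph{ISS for $\rho$} if there are $\beta\in\cKL$ and $\gamma\in\cK_\infty$ as follows. For all $M,N>0$ there is $\kappa=\kappa(M,N)>0$ such that every maximal solution with $|x(0)|\le M$ and $|d|_\infty\le N$, along which $y(t)$ is always an $(N,\kappa)$-observation of $x(t)$, is defined on $[0,\infty)$ and satisfies
\begin{equation}\label{est}
|x(t)|\le\beta(M,t)+\gamma(N)\qquad(t\ge0).
\end{equation}
\end{definition}

In particular, we have the usual ISS estimate
\[
|x(t)|\le\beta(|x(0)|,t)+\gamma\Big(\max\Big\{|d|_\infty,\ \sup_s\rho(x(s),y(s))\Big\}\Big)
\]
whenever the supremum is finite. The next lemma is the core of the paper, and we prove it in \S\ref{proofs}.

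\begin{lemma}\label{track}
Let $\rho$ be a matched gauge, and let $M,N,T\ge1$. There are $R>0$ and $\kappa\in(0,1]$ with the following property. Let $\xi$ be a trajectory of {\rm(\ref{dyn})} on $[0,T+1]$, with control $\bar u$, such that $|\xi|\le M$ and $|\bar u|\le M$. Then there is a causal procedure that reads $y$ finitely often, applies a bounded control, and stops at a time in $[T,T+1]$. If $y(0)=\xi(0)$, $|d|_\infty\le N$, and all observations are $(N,\kappa)$-observations, then $|x|\le R$ until the procedure stops, and $|x-\xi|\le2N+3$ when it stops.
\end{lemma}

For Theorem~\ref{thm2}(b) we use a special case of the superposition principle \cite[Theorem 8.2.1]{AGS}.

\begin{lemma}\label{super}
Let $Y:[0,T]\times\R^n\to\R^n$ be bounded and Borel. Let $\mu$ be a probability measure with $\operatorname{div}(Y(t,\cdot)\mu)=0$ in the sense of distributions, for each $t$. Then there is a probability measure on the Carath\'eodory solutions of $\dot x=Y(t,x)$ under which $x(t)$ has law $\mu$ for every $t\in[0,T]$.
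\end{lemma}

\section{Proofs of Theorems}\label{proofs}

We first prove Lemma~\ref{track}. Let $H$ be a frame for $\rho$. Choose $L\ge M+2N+3$ such that
\begin{equation}\label{Lchoice}
|x|\le M+2N+3\ \text{ and }\ \rho(x,x')\le N\quad\Longrightarrow\quad x\sim_Lx' .
\end{equation}
Note that $L\ge N+5$ and $L\ge M+5$. Let $\hat H$ be a compactly supported $C^1$ matrix that equals $H$ on $7L\cB$. For $|v|_\infty\le4L$, let $\Phi_v^\tau$ be the flow of $dz/d\tau=\hat H(z)v(\tau)$ from time $0$ to time $\tau\in[0,1]$, and put $\Phi_v=\Phi_v^1$. These are $C^1$ diffeomorphisms. They and their inverses have a common Lipschitz constant.

The maps $(\tau,z)\mapsto(\Phi_v^\tau(z),D\Phi_v^\tau(z))$ are equicontinuous, they agree outside a fixed ball, and they depend continuously on $v\in L^1$. By the Arzel\`a--Ascoli theorem, for each $\eta>0$ there is a finite list $\cV(\eta)$ of step functions, bounded by $4L$, such that each $v$ with $|v|_\infty\le4L$ is \emph{$\eta$-close} to some $w\in\cV(\eta)$, in the sense that
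\[
|\Phi_v^\tau(z)-\Phi_w^\tau(z)|+\|D\Phi_v^\tau(z)-D\Phi_w^\tau(z)\|\le\eta\qquad\text{for all }\tau,z .
\]
We take each step function to be constant on the intervals of a uniform grid, so fine that the flow moves no point by more than $1$ during one interval.

\medskip\noindent\emph{Parameters.}
Let $\delta\in(0,1/3]$. Write $\cV(\delta)=\{v_1,\dots,v_I\}$, and put
\[
s_i=\delta^{I+1-i},\qquad \kappa=\delta s_1,\qquad \cV(\kappa)=\{w_1,\dots,w_{I'}\},\qquad \theta=\frac{\kappa}{2I(I'+1)} .
\]
Then
\begin{equation}\label{scales}
s_i\le\delta,\qquad \kappa\le\delta s_i,\qquad s_1+\dots+s_{i-1}\le2\delta s_i .
\end{equation}
Let $\eps(t)=\delta(e^{\Lambda t}-1)$. Below, the constants in $O(\cdot)$ depend only on $M$, $N$, $L$, $f$, and $\hat H$, and not on $\delta$ or $\Lambda$. We will choose $\Lambda$ in terms of these constants. We then take $\delta$ so small that $\eps(T+1)\le1$ and that each of the finitely many $O(\delta)$ terms below is at most $1/2$.

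\medskip\noindent\emph{Moves.}
Let $v$ belong to one of the two lists, with values $v^1,\dots,v^P$ on its grid. A \emph{step} $\pm v^k$ applies the control that Definition~\ref{fast} provides for the field $\pm Hv^k/P$, with radius $7L$ and tolerance $\theta/P$. To \emph{move along $v$} is to take the steps $v^1,v^2,\dots$ in order, reading $y$ before each one and stopping early if $|y|\ge5L$. To \emph{retrace} the move is to take the steps $-v^k$ in reverse order, for those $k$ that were executed. Each of these operations lasts at most $\theta$. We call the states between steps \emph{checkpoints}.

A step of a move starts with $|x|\le5L+N+1$, so Definition~\ref{fast} applies to it, and it ends in $6L\cB$. The errors of the steps are propagated by maps with bounded Lipschitz constants. Hence the $k$th checkpoint of a move that starts at $z$ is
\begin{equation}\label{out}
\Phi_v^{k/P}(z)+O(\theta).
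\end{equation}
A move whose checkpoints lie in $(4L+1)\cB$ is not stopped early, because there $|y|\le4L+N+2<5L$.

Suppose that a move starts in $6L\cB$, is followed by a pause with $u=0$ of length $s\in[0,\delta]$, and is then retraced. The pause displaces the state by $O(s)$. By induction on the steps, each checkpoint on the way back is within $O(s+\theta)$ of the corresponding checkpoint on the way out. So Definition~\ref{fast} applies to these steps too, and
\begin{equation}\label{exc}
\text{the whole excursion displaces the state by }O(s+\theta).
\end{equation}
If the move was complete and the retracing starts at $z'$, then it ends at $\Phi_v^{-1}(z')+O(\theta)$.

\medskip\noindent\emph{The procedure.}
An observation $y$ \emph{passes the test} at time $t$ if $|y-\xi(t)|\le N+2$ and there are points $y',p$ with
\[
|y'-y|\le\kappa,\qquad y'\sim_Lp,\qquad |p-\xi(t)|\le\eps(t).
\]
The observation $y(0)=\xi(0)$ passes at time $0$, with $y'=p=\xi(0)$. The procedure consists of \emph{rounds}, and a round consists of the stages $i=1,\dots,I$. Stage $i$ has two parts:
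\begin{itemize}
\item[(i)] Move along $v_i$, pause for a time $s_i$, and retrace.
\item[(ii)] For $k=1,\dots,I'$ in turn, move along $w_k$ and read $y$. If $y$ passes the test, end the round at once. Otherwise retrace.
\end{itemize}
If a round ends with a pass before time $T$, the next round begins. If it ends with a pass at time $T$ or later, the procedure stops. If a round produces no pass, we apply $u=0$ until time $T+1$ and stop.

All the moves and retracings of a round together last at most $\kappa$. So a round lasts between $s_1$ and $2\delta$, and there are finitely many rounds. Assume from now on the hypotheses of the lemma on $y$ and $d$.

\medskip\noindent\emph{Claim 1. If $|x(t)-\xi(t)|\le\eps(t)$, then $y(t)$ passes the test.}

We have $|y-\xi|\le1+N+\kappa\le N+2$. Take $p=x(t)$, and let $y'$ satisfy $\rho(x(t),y')\le N$ and $|y-y'|\le\kappa$. Then $y'\sim_Lp$ by (\ref{Lchoice}).

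\medskip\noindent\emph{Claim 2. If $y(t)$ passes the test, then $|x(t)-\xi(t)|\le2N+3$, and $x(t)\sim_{3L}p$ for some $p$ with $|p-\xi(t)|\le\eps(t)+O(\kappa)$.}

The first bound follows from $|y-x|\le N+1$. By (\ref{Lchoice}), $x(t)\sim_Lx'$ for some $x'$ within $\kappa$ of $y$, and hence within $2\kappa$ of the point $y'$ in the test. Apply to $x'$ the control that joins $y'$ to the second point in the test. This changes the path, and its endpoint, by $O(\kappa)$. So the new endpoint $p$ satisfies $x'\sim_{2L}p$ and the stated bound.

\medskip\noindent\emph{Claim 3. A round that starts with a pass ends with a pass.}

Let the round start at time $t_o$ in the state $x_o$, and put $\xi_o=\xi(t_o)$. By Claim 2, $|x_o|\le L$, and there is $v$ with $|v|_\infty\le3L$ such that the path $\Phi_v^\tau(x_o)$ stays in $3L\cB$ and its endpoint $p=\Phi_v(x_o)$ satisfies
\begin{equation}\label{pclose}
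|p-\xi_o|\le\eps(t_o)+O(\kappa).
\end{equation}
By (\ref{exc}), every move of the round starts at $x_o+O(\delta)$. Choose $i$ such that $v_i$ is $\delta$-close to $v$, and write $s=s_i$. We may assume that the round reaches stage $i$, since otherwise it has already ended with a pass.

By (\ref{scales}) and (\ref{exc}), stage $i$ starts at $x_o+O(\delta s)$. By (\ref{out}), the move along $v_i$ is completed, and it ends at $a+O(\delta s)$, where $a=\Phi_{v_i}(x_o)$ is within $\delta$ of $p$. During the pause the state is $p+O(\delta)$. So the pause ends at
\[
a'=a+sf(p)+G(p)\Delta+O(\delta s),
\]
where $\Delta$ is the integral of $d$ over the pause and $|\Delta|\le Ns$. The retracing ends at $x_1=\Phi_{v_i}^{-1}(a')+O(\theta)$.

The guess $v_i$ misses $p$ by as much as $\delta$, which may be far larger than $s$. Retracing removes this offset. Indeed, the map $\Psi=\Phi_v\circ\Phi_{v_i}^{-1}$ satisfies $\Psi(a)=p$, and $D\Psi$ is everywhere within $O(\delta)$ of the identity. Since $a'-a=O(s)$, we get
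\[
q:=\Phi_v(x_1)=\Psi(a')+O(\theta)=p+sf(p)+G(p)\Delta+O(\delta s).
\]
Moreover $x_1=x_o+O(s)$, so $x_1\sim_{3L+1}q$.

Let $U$ be the integral of $\bar u$ over $[t_o,t_o+s]$. The constant $U-\Delta$ is $O(s)$. Following the field $G(\cdot)(U-\Delta)$ from $q$ for unit time leads to a point
\[
p'=p+sf(p)+G(p)U+O(\delta s).
\]
This path lies in $(M+3)\cB$, and the first columns of $H$ are those of $G$. So $q\sim_{L-1}p'$, and therefore $x_1\sim_{4L}p'$.

By (\ref{scales}), every time $t$ in part (ii) of stage $i$ satisfies $t_o+s\le t\le t_o+s+3\delta s$. Consequently
\[
\xi(t)=\xi_o+sf(\xi_o)+G(\xi_o)U+O(\delta s),
\]
and the Lipschitz continuity of $f$ and $G$ gives
\begin{equation}\label{newp}
|p'-\xi(t)|\le(1+O(s))\,|p-\xi_o|+O(\delta s).
\end{equation}

Choose $w_k$ that is $\kappa$-close to a control joining $x_1$ to $p'$. Unless the round has already ended with a pass, the move along $w_k$ starts at $x_1+O(\kappa)$, by (\ref{exc}). It is completed, and it ends at $p'+O(\kappa)$, at some time $t$. Combining this with (\ref{pclose}), (\ref{newp}), and $\kappa\le\delta s$, we obtain
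\begin{equation}\label{key}
|x(t)-\xi(t)|\le\eps(t_o)+\Lambda s\,(\eps(t_o)+\delta)
\end{equation}
for a constant $\Lambda$ that is determined by the $O(\cdot)$ constants. This is our choice of $\Lambda$. Since $\dot\eps=\Lambda(\eps+\delta)$ and $\eps$ is convex, the right side of (\ref{key}) is at most $\eps(t_o+s)\le\eps(t)$. Claim 1 now gives a pass, which proves Claim 3.

\medskip
By induction, every round ends with a pass. Claim 2 gives the bound at the stopping time. All checkpoints and pauses lie in $7L\cB$, and only finitely many different steps are used. So we can let $R$ be the largest of $7L$ and the bounds that Definition~\ref{fast} provides for those steps. Neither $R$ nor $\kappa$ depends on $\xi$. This proves Lemma~\ref{track}.

\bigskip
We now prove Theorem~\ref{thm1}. The lemma needs a bound on the errors, and the controller does not have one. The controller will instead assume that the errors are small relative to the observed state, and it will restart if the observation grows too large.

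\medskip\noindent\emph{Runs.}
For each $j\in\Z$ we construct a procedure, the \emph{run of level $j$}, that can be started whenever $|y|\le2^j$. It comes with constants
\[
T_j\ge1,\qquad 0<\kappa_j\le N_j\le2^{j-3},\qquad R_j\ge2^j .
\]
The sequences $N_j$ and $R_j$ are nondecreasing, $N_j\to\infty$ as $j\to+\infty$, and $R_j\to0$ as $j\to-\infty$. The run lasts between $1$ and $T_j$, and it has the following property:
\begin{itemize}
\item[(P)] If $|d|_\infty\le N_j$ and all observations are $(N_j,\kappa_j)$-observations, then $|x|\le R_j$ during the run, and $|x|\le2^{j-2}$ at its end.
\end{itemize}
Measure time from the start of the run. Let $(\xi,\bar u)$ be the trajectory from $y(0)$ given by Definition~\ref{gac}, and choose $T\ge1$ with $\beta_o(2^j,T)\le2^{j-3}$.

For $j\ge6$, put $N_j=2^{j-6}$, and use Lemma~\ref{track} with $N=N_j$ and $M=\max\{1,\beta_o(2^j,0),\sigma(2^j)\}$. The run ends with $|x|\le2^{j-3}+2N_j+3\le2^{j-2}$.

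For $j<6$, apply $\bar u$ on $[0,T]$, and put $\kappa_j=N_j$ and $R_j=\beta_o(2^j,0)+2^j$. By continuous dependence, we can choose $N_j\le\min\{N_{j+1},2^{j-3}\}$ so small that $|x-\xi|\le2^{j-3}$ on $[0,T]$, for all the trajectories $\xi$ in question. Finally, enlarge the $R_j$ with $j\ge6$ as needed.

We also define the run of level $-\infty$, which is started when $y=0$. It applies $u=0$ for one unit of time.

\medskip\noindent\emph{The controller.}
Put $\ell(r)=\lceil\log_2r\rceil$, with $\ell(0)=-\infty$, and let
\[
y^*(t)=\lim_{\eta\downarrow0}\ \sup_{|s-t|\le\eta}|y(s)| .
\]
At time $0$, and whenever a run finishes, the controller starts the run of level $\ell(|y|)$. A run of level $j\in\Z$ is \emph{aborted} at the first time at which $y^*\ge2R_j$, and it is then followed by the run of level $\max\{j+1,\ell(|y|)\}$. A run of level $-\infty$ is aborted at the first time at which $y^*\ge1$, and it is then followed by level $\max\{0,\ell(|y|)\}$.

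These first times exist because $y^*$ is upper semicontinuous. Finished runs last at least one unit of time, and each abort raises the level. So a locally bounded $y$ produces finitely many runs on bounded intervals, and we have defined a causal controller. In closed loop, $x$ is continuous, so $y^*(t)$ depends only on $x(t)$ and $e$, and not on the control applied after time $t$. Between consecutive readings and aborts, the control is fixed in advance. Solving the differential equation from one such time to the next shows that the controller is well posed.

\medskip\noindent\emph{The estimate.}
Fix $M,N>0$, and let $J$ be the least integer with $N\le N_J$. We will take $\kappa\le N$, so that $|y-x|\le2N\le2^{J-2}$.

First consider the runs of level below $J$, to which (P) need not apply. During such a run of finite level, the abort rule gives $|x|\le2R_J+2N$. Hence $|x|\le3R_J$, and the next level is at most $\ell(3R_J)$.

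A run of level $-\infty$ starts with $|x|\le2N$. It always satisfies $|x|\le1+2N$, and the next level is at most $\ell(1+4N)$. Since $f(0)=0$, the state during this run tends to $0$ uniformly as $N\to0$, and in particular the run is not aborted when $N$ is small. So there is $\alpha\in\cK_\infty$ such that $|x|\le\alpha(N)$ during the run, and the next level is at most $\ell(\alpha(N))$.

Now set
\[
J'=\ell(\max\{3R_J,\alpha(N)\}),\qquad J''=\max\{J',\ell(4M)\},\qquad \kappa=\min\{N,\kappa_J,\dots,\kappa_{J''}\}.
\]
We have shown that a run of level below $J$ keeps $|x|\le2^{J'}\le R_{J'}$, and that it is followed by a level at most $J'$. A run of level $j\in[J,J'']$ satisfies the hypotheses of (P). It is not aborted, since $y^*\le R_j+2N_j<2R_j$. It ends with $|y|\le2^{j-2}+2N_j\le2^{j-1}$, so the next level is lower.

If the first level $j_o$ exceeds $J$, then $2^{j_o-1}<M+2N\le M+2^{j_o-2}$, so $j_o\le\ell(4M)$. It follows that the level never exceeds $J''$. It decreases strictly while it is above $J'$, and afterwards it remains at most $J'$. In particular, the state and the control are bounded, the runs do not accumulate, and the solution is defined on $[0,\infty)$.

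A run of level $j>J'$ is over by time $T_j+\dots+T_{\ell(4M)}$. Therefore
\[
|x(t)|\le\max\{\beta_1(M,t),\,R_{J'}\},
\]
where
\[
\beta_1(M,t)=\max\{R_j:\ j\le\ell(4M),\ T_j+\dots+T_{\ell(4M)}\ge t\}.
\]
The function $\beta_1$ is nondecreasing in $M$ and nonincreasing in $t$, and it tends to $0$ as $M\to0$ and as $t\to\infty$. So it is bounded by a $\cKL$ function. The number $R_{J'}$ is a nondecreasing function of $N$ alone, and it tends to $0$ with $N$. So it is bounded by a $\cK_\infty$ function of $N$. This gives (\ref{est}) and proves Theorem~\ref{thm1}.

\bigskip
We next prove Theorem~\ref{thm2}(a). Choose linear coordinates $x=(w,z,x')$ in which $\im B$ is the $z$-space, $w$ is scalar, and the $w$-axis lies in $\cE$. Let $\varsigma$ be a smooth odd function with $\varsigma(w)>0$ for $w>0$ and $\varsigma(w)=1$ for $w\ge1$. Consider
\begin{equation}\label{needle}
\dot w=\varsigma(w)\Big(1-\frac{2}{1+w^4z_1^2}\Big),\qquad \dot z=Bu,\qquad \dot x'=-x' .
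\end{equation}
This system is GAC: steer $z$ to $0$ in unit time, after which $\dot w=-\varsigma(w)$.

Fix any controller and any $\eta\in(0,1)$. Take $d=0$, and choose $c>1+2\pi/\eta^2$. We first define the observation, without reference to the true state. Its $w$-component is $c+t$, and its $x'$-component is $0$. Put $\hat z(t)=\int_0^tBu$ and $t_0=0$. On $[t_i,t_{i+1})$, the $z$-component of $y$ is the constant $\hat z(t_i)$, where $t_{i+1}$ is the first time at which $|\hat z-\hat z(t_i)|=\eta$ (or $\infty$ if there is none). By causality, this determines $y$ and $u=\cC[y]$ recursively on $[0,\bar t)$, where $\bar t=\sup_it_i$. For $a\in\R$, let
\[
Q(a)=\int_0^{\bar t}\frac{2\,dt}{1+(c+t-1)^4(\hat z_1(t)+a)^2}.
\]
Integrating first in $a$ gives $\int_\R Q(a)\,da\le2\pi/(c-1)<\eta^2$. So $Q(a)<\eta$ for some $a\in[0,\eta]$.

Now solve (\ref{needle}) with this control, from $w=c$, $z=(a,0,\dots,0)$, and $x'=0$. As long as $w(t)\ge c+t-1$, we have $0\le c+t-w(t)\le Q(a)<\eta$. So these inequalities hold on all of $[0,\bar t)$. We have found a closed loop solution whose observation error lies in $\cE$ and has norm at most $3\eta$. If $\bar t=\infty$, the solution is unbounded. If $\bar t<\infty$, then $z$ has no limit at $\bar t$, and the solution cannot be continued. In both cases ISS fails, which proves part (a).

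\bigskip
For Theorem~\ref{thm2}(b), let $\chi$ be a smooth function with $\chi(0)=1$ that vanishes outside $[-1,1]$. Let $\dot x=G(x)u$ be the system
\begin{equation}\label{cell}
\begin{aligned}
\dot x_1&=(u_1\cos x_1+u_2\sin x_1)\cos x_2,\\
\dot x_2&=(u_1\sin x_1-u_2\cos x_1)\sin x_2+\chi(x_1)u_3 .
\end{aligned}
\end{equation}
The two expressions in parentheses are an orthogonal transformation of $(u_1,u_2)$. So $G(x)^Tx=0$ means that $x_1\cos x_2=x_2\sin x_2=x_2\chi(x_1)=0$, which forces $x=0$. Hence the smooth feedback $u=-G(x)^Tx$ is globally stabilizing, and the system is GAC.

Any state can be steered to the origin in three phases. First move $x_2$ until $|\cos x_2|\ge1/2$, then move $x_1$ to $0$, and then use $u_3$ to move $x_2$ to $0$. This shows that $x\sim_L0$ with $L$ bounded on bounded sets. So every observation error is matched.

Let $K(t,y)$ be any feedback that is measurable and locally bounded in $t$ for each $y$. No regularity in $y$ is assumed. ISS, uniformly in the initial time, would give $\beta\in\cKL$ and $c\ge0$ such that
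\begin{equation}\label{unif}
|x(t)|\le\beta(|x(t_o)|,t-t_o)+c
\end{equation}
for all solutions of $\dot x=G(x)K(t,x+e(t))$ on $[t_o,t]$ with $|e|\le5$. We show that the errors can make the closed loop preserve area, which contradicts (\ref{unif}).

Put $A=\beta(3\pi,0)+c+2\pi+1$. Choose $T$ with $\beta(3A,T)\le1$, and an integer $P$ with
\[
(P-1)\pi>\beta(3A,0)+c+2A .
\]
For $2\le k\le P-1$, let $K^k(t)\in\R^2$ be a Borel version of the first two components of $K(t,(k\pi,0))$. Let $K^1=K^P=0$. For $1\le k<P$, let $c_k(t)$ be the least $s\in[k\pi,(k+1)\pi)$ such that
\begin{equation}\label{wall}
\big\langle K^{k+1}(t)-K^k(t),(\cos s,\sin s)\big\rangle=0 ,
\end{equation}
and let $c_0=-\infty$ and $c_P=\infty$. Define the Borel field
\[
Y(t,x)=G(x)(K^k(t),0)\qquad\text{if }\ c_{k-1}(t)\le x_1<c_k(t)\ \text{ and }\ 0\le x_2\le\pi ,
\]
with $Y=0$ when $x_2\notin[0,\pi]$. It vanishes outside the rectangle $S=[\pi,P\pi]\times[0,\pi]$.

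The first two columns of $G$ are divergence free, and they are tangent to the lines $x_2=0$ and $x_2=\pi$. By (\ref{wall}), the normal component of $Y$ is continuous across the lines $x_1=c_k(t)$. So $\operatorname{div}Y(t,\cdot)=0$ in the sense of distributions on $\R^2$. By Lemma~\ref{super}, there is a random solution of $\dot x=Y(t,x)$ such that $x(t)$ is uniformly distributed on $S$ for every $t\in[0,T]$. Almost surely, it stays in $S$.

While $2\pi\le x_1<(P-1)\pi$, such a solution is a closed loop solution. Indeed, $\chi(x_1)=0$ there, and the observation in use is $(k\pi,0)$, whose distance from $x$ is at most $\sqrt2\,\pi<5$. Suppose that $x_1(0)\le2A$, so that $|x(0)|\le3A$. Whenever $x_1(t)>2\pi$, we can apply (\ref{unif}) from the last earlier time at which $x_1=2\pi$, or from time $0$ if there is no such time. This shows first that $x_1$ never reaches $(P-1)\pi$, and then that $x_1(T)\le A$.

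Hence the area of $S\cap\{x_1\le2A\}$ is at most the area of $S\cap\{x_1\le A\}$. This is false, since $\pi<A<2A<P\pi$. The proof of Theorem~\ref{thm2} is complete.

\section{Stabilization of Nonholonomic Systems and Integrator Chains}\label{appl}

The example treated in \cite{MRS} is the nonholonomic integrator
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1 ,
\]
which is feedback equivalent to the model of a wheeled cart. For systems of this kind, the matching condition is no restriction at all.

\begin{corollary}\label{cor1}
Assume that {\rm(\ref{dyn})} is GAC and has a smooth frame whose columns satisfy the Lie rank condition at every point. Then there are a well posed controller, $\beta\in\cKL$, and $\gamma\in\cK_\infty$ such that all solutions of {\rm(\ref{loop})}, for all bounded $d$ and $e$, satisfy
\begin{equation}\label{fulliss}
|x(t)|\le\beta(|x(0)|,t)+\gamma\Big(|d|_\infty+\sup_s|e(s)|\Big).
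\end{equation}
This applies in particular to every smooth driftless system on $\R^n$ that satisfies the Lie rank condition.
\end{corollary}

\begin{proof}
By the Chow--Rashevskii theorem, $\{x':x\sim_{|x|+1}x'\}$ is a neighborhood of $x$. A closed ball is compact and connected, so there is one $L$ for which any two of its points are related by $\sim_L$. Thus every observation error is matched, and Theorem~\ref{thm1} applies. In the driftless case, the same local controllability gives GAC, and we take $H=G$.
\end{proof}

For the cart, (\ref{fulliss}) allows heading errors larger than $\pi$, so that no single observation tells the controller which way the cart is facing.

Fast fields enlarge the class of matched errors beyond the input directions. Consider
\begin{equation}\label{chain}
\dot w=\varphi(w,z_1),\qquad \dot z_1=z_2,\quad\dots,\quad\dot z_{k-1}=z_k,\quad\dot z_k=u ,
\end{equation}
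where $z_i\in\R^m$, $\varphi$ is locally Lipschitz, and $\varphi(0,0)=0$.

\begin{corollary}\label{cor2}
Assume that {\rm(\ref{chain})} is GAC. Then some well posed controller achieves {\rm(\ref{fulliss})} for all bounded $d$ and all bounded errors in $z_1,\dots,z_k$, with $w$ observed exactly. Suppose in addition that $\varphi(w,z_1)=\varphi_o(w)+S(w)z_1$, where the columns of $S$ are smooth and satisfy the Lie rank condition. Then some well posed controller achieves {\rm(\ref{fulliss})} for all bounded $d$ and $e$.
\end{corollary}

\begin{proof}
The constant fields in the $z_k$-directions are the columns of $G$. By Lemma~\ref{sat} and induction, the constant fields in the directions $z_{k-1},\dots,z_1$ are fast as well. So errors in the $z_i$ are matched, and Theorem~\ref{thm1} gives the first claim. In the second case, one more use of Lemma~\ref{sat} shows that the columns of $(S(w),0)$ are fast. Corollary~\ref{cor1} then applies.
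\end{proof}

\begin{remark}
Theorem~\ref{thm1} applies to the system (\ref{needle}), with errors in $z$ of any size. To decrease a large $w$, the controller must keep $z_1$ within about $w^{-2}$ of zero, although its sensor for $z_1$ may be wrong by a large constant. It succeeds by watching the effect of its guesses on $w$. The proof of Theorem~\ref{thm2}(a) shows that the margin $\kappa(M,N)$ for unmatched errors must, in general, tend to $0$ as $M\to\infty$.
\end{remark}

\begin{remark}
Theorem~\ref{thm1} is an existence result. The control is bounded in terms of $M$ and $N$, but it can be very large and very fast, and we make no claim about the size of $\gamma$. We also note that (\ref{cell}) is completely controllable but violates the Lie rank condition on some half-lines. We do not know whether a memoryless time varying feedback can achieve (\ref{fulliss}) for every driftless system on $\R^n$ that satisfies the rank condition. In the absence of errors, a stabilizing periodic feedback exists for these systems, by Coron's theorem \cite{C}.
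\end{remark}

\section{ISS for Fully Nonlinear Systems with Continuous Actuator Errors}\label{full}

Finally, we consider the loop
\begin{equation}\label{nonlin}
\dot x=h(x,u+d),\qquad u=\cC[x+e],
\end{equation}
where $h$ is continuous, $h(0,0)=0$, and $h$ is locally Lipschitz in $x$, uniformly on compact sets. Here GAC does not imply that ISS with respect to $|d|_\infty$ can be achieved. For this reason, \cite{MRS,S90} use a weak sense of ISS, in which $d$ is first multiplied by a state dependent matrix that the designer chooses.

Our point of view suggests another remedy. The true input $z=u+d$ is a directly actuated variable, and the commanded input $u$ is an observation of $z$ with the matched error $-d$. The same search should therefore work if $d$ cannot change arbitrarily fast. For $\omega\in\cK_\infty$, put
\[
\|d\|_\omega=\sup_t|d(t)|+\sup_{t\ne t'}\frac{|d(t)-d(t')|}{\omega(|t-t'|)} .
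\]
The choice $\omega(s)=s$ corresponds to ISS with respect to an input and its derivative \cite{ASW}. A related use of short test inputs, against disturbances from a compact set, appears in differential games \cite{K}.

\begin{theorem}\label{thm3}
Let $\dot x=h(x,u)$ be GAC, and let $\omega\in\cK_\infty$. There are a well posed controller with memory, $\beta\in\cKL$, and $\gamma\in\cK_\infty$ as follows. For all $M,N>0$ there is $\kappa>0$ such that every maximal solution of {\rm(\ref{nonlin})} with $|x(0)|\le M$, $\|d\|_\omega\le N$, and $\sup|e|\le\kappa$ is defined on $[0,\infty)$ and satisfies {\rm(\ref{est})}.
\end{theorem}

\begin{proof}
In \S\ref{proofs}, replace $|d|_\infty$ by $\|d\|_\omega$, and let an $(N,\kappa)$-observation mean one with $|y-x|\le\kappa$. The derivation of Theorem~\ref{thm1} from Lemma~\ref{track} used only GAC, continuous dependence, and the equilibrium at the origin. So it suffices to prove the analog of Lemma~\ref{track}.

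Let $M$, $N$, $T$, $\xi$, and $\bar u$ be as in that lemma. We work on the compact set where $|x|\le M+2$ and $|u|\le M+2N$, and the $O(\cdot)$ constants depend only on the restriction of $h$ to this set. As before, $\eps(t)=\delta(e^{\Lambda t}-1)$, and we choose $\Lambda$ first and then a small $\delta$.

Choose $\mu>0$ so that, on this set, changing $u$ by at most $2\mu$ changes $h$ by at most $\delta$. Choose points $a_1,\dots,a_I\in N\cB$ such that each point of $N\cB$ is within $\mu$ of one of them. Choose $s_I\in(0,\delta]$ with $N\omega(2s_I)\le\mu$, and put $s_i=\delta^{I-i}s_I$ and $\kappa=\delta s_1$. Then (\ref{scales}) holds.

Stage $i$ of a round now applies $u=\bar u-a_i$ for a time $s_i$. It then ends the round with a pass if $|y-\xi(t)|\le\eps(t)+\kappa$. The rules for starting rounds and for stopping are unchanged, and $y(0)=\xi(0)$ passes.

Suppose that a round starts with a pass at time $t_o$, so that $|x-\xi|\le\eps(t_o)+2\kappa$ at that time. The round lasts at most $2s_I$, and throughout it $|x-\xi|\le1+O(\delta)\le2$. Choose $i$ with $|d(t_o)-a_i|\le\mu$. Then $|d-a_i|\le2\mu$ throughout the round. If stage $i$ is reached, then by (\ref{scales}) it starts with $|x-\xi|\le\eps(t_o)+O(\delta s_i)$. During this stage,
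\[
|\dot x-\dot\xi|\le O(|x-\xi|)+\delta .
\]
So (\ref{key}) holds at its end, with $s=s_i$ and a suitable $\Lambda$, and the test is passed. By induction, $|x-\xi|\le2$ until the procedure stops. This gives the analog of the lemma, with $R=M+2$.
\end{proof}

\begin{remark}
The norm $\|d\|_\omega$ in Theorem~\ref{thm3} cannot be replaced by $|d|_\infty$. Take the GAC system $\dot x=-x+(u+d)^2x^2$ from \cite{S90}, with $x(0)=2$, and fix any controller and any $\kappa>0$. Hold $y$ at the last recorded value of $x$ until $x$ has increased by $\kappa$, and then record $x$ again. On each holding interval, causality determines $u$. Take $d=1$ where $u\ge0$, and $d=-1$ elsewhere. Then $|e|\le\kappa$ and $\dot x\ge x^2-x$, so the solution is unbounded.
\end{remark}

\end{document}
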